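# The Exact Statistical Price of Training a Routing Predictor by Replay from a Growing Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM routers with service level guarantees must learn from scarce user ratings. SLARouter stores each exploration rating and then takes one gradient step on $B$ examples drawn from everything stored so far. Its analysis bounds the excess loss after $k$ ratings by a $1/k$ term plus a $1/(kB)$ term, which suggests that replay adds an overhead of order $1/B$. We determine the smallest possible overhead, and it is of order $1/\sqrt B$.

On every regular instance, the local minimax excess loss is asymptotically $1+1/r$ times the Cramér–Rao value, where $r(r+1)=B$. The lower bound covers all adaptive learners that distinguish $o(k)$ values of each replayed example. SGD attains it when iterate $n$ is averaged with weight $n^r$. The threshold is sharp: with $\omega(k)$ values, the optimal factor drops to $1+1/B$. For non-uniform replay we give the exact factor as a Szegő integral, and we show that it need not tend to one as $B\to\infty$.

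## 1 Introduction

An LLM router saves cost by predicting which models will satisfy a request. SLARouter, due to Woisetschläger et al. [1], trains this predictor online. Each rating obtained during exploration is appended to a buffer. A mini-batch of size $B$ is then drawn from the whole buffer and used for one step of stochastic gradient descent (SGD). This is experience replay [2] with a buffer that never forgets.

The guarantees of [1] on cost and on the service level agreement (SLA) both rest on its Lemma 1. With $k$ ratings and gradient variance $\sigma^2$, that lemma bounds the predictor's excess loss by
$$
O\!\left(\frac1{k^2}+\frac{\sigma^2}{k}+\frac{\sigma^2}{kB}\right).\tag{1}
$$
The order $1/k$ is optimal by classical statistics. Two features of the setting make the constant worth knowing.

**Ratings Are the Scarce Resource.** The router collects only $\Theta(T^{3/4})$ training examples from $T$ requests, and it pays for them by routing at random. Any factor lost in training multiplies the exploration needed for a given accuracy.

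**A Growing Buffer Is Used Unevenly.** By step $k$, example $i$ has been drawn about $B\log(k/i)$ times. A learner can offset the excess of old examples by relying on its latest steps, but it then averages fewer mini-batches. The two noise sources in (1) therefore cannot be minimized separately.

**Research Question.** *How much of the information in the ratings can any learner recover from the replayed mini-batches?*

**Table 1.** Asymptotic excess loss divided by that of an efficient estimator using all $k$ examples. Resolution is defined in Section 2.1, and $r(r+1)=B$.

| Access to the data | Factor | Matching lower bound | Source |
|---|---|---|---|
| Each example once, on arrival | $1$ | yes | [3] |
| $B$ passes of averaged SGD, fixed dataset | about $1+1/B$ | – | [4] |
| Growing buffer | $O(1)+O(1/B)$ | – | [1] |
| Growing buffer, resolution $o(k)$ | $1+1/r$ | yes | **This paper** |
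| Growing buffer, resolution $\omega(k)$ | $1+1/B$ | yes | **This paper** |

**Contributions.**

- **An exact lower bound.** No learner of resolution $o(k)$ beats the factor $1+1/r=1+B^{-1/2}+O(1/B)$, whatever its update rule or computing power. For such learners, (1) cannot be sharpened to the efficient value times $1+O(1/B)$.
- **A matching algorithm and a sharp threshold.** An averaging rule that depends only on $B$ attains the bound. At resolution $\omega(k)$ a learner can recognize repeated examples, and we find the optimal factor there too.
- **A formula for non-uniform replay.** Both results extend to replay that favors examples according to their relative age.

**Related Work.** Table 1 places our results. Averaged SGD is efficient on fresh samples [3], and our upper bound adapts that linearization argument. On a fixed dataset, Negrea et al. [4] show that the averaged iterate has covariance proportional to the sampling covariance. Rates are also known for reusing recent batches [5] and for block replay of Markovian data [6]. We know of no exact constant or matching lower bound for a growing buffer. Polynomially weighted averaging appears in [7]; what is new here is the exponent and its optimality among all learners.

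Our lower bound controls the Fisher information of quantized messages, as Barnes et al. [8] do for independent samples. Replayed samples are dependent, and we handle this by conditioning on an example never being drawn. We also use the fact that short messages about random subsamples are stable under removal of one example. That idea is due to Blanc [9], building on Feldman and Steinke [10], and we prove the version we need. The evaluation of the constant is Szegő's classical extremal argument [11].

## 2 Predictor Training from a Growing Buffer

### 2.1 Problem Formulation

Examples $X_1,X_2,\dots$ are IID from a distribution $q$ on a space $\mathcal X$. In the router, an example consists of a request, the explored model and its rating. The loss $f(z;x)$, with $z\in\mathbb R^d$, is then cross-entropy plus weight decay. Each example is stored with an independent uniform tag in $[0,1]$, such as a random request identifier. The loss ignores the tag.

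We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms of random variables, and $\|\cdot\|$ for the norm of $L^2[0,1]$.

**Replay.** Fix $B\ge1$ and a bounded probability density $\nu$ on $[0,1]$ with finitely many discontinuities. At step $n=1,\dots,k$, example $X_n$ joins the buffer. Indices $I_{n1},\dots,I_{nB}$ are then drawn independently of each other and of everything else, with
$$
P_{ni}:=\Pr\{I_{nj}=i\}=\int_{(i-1)/n}^{i/n}\nu(u)\,du\le\frac{\sup\nu}{n},\qquad i\le n.
$$
We set $P_{ni}=0$ for $i>n$. Uniform replay, as in SLARouter, is $\nu\equiv1$.

**Learners (Constraint).** At step $n$, a learner uses a private random seed and its earlier messages to choose a function $\chi_n$ with finite range. It receives the message
$$
Y_n=\chi_n(X_{I_{n1}},\dots,X_{I_{nB}}),
$$
which may depend on the tags. Its output $\hat z$ is any function of the seed and $Y=(Y_1,\dots,Y_k)$.

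The learner has **resolution $A$** if each $\chi_n$ takes at most $A$ values whenever all but one of its arguments are held fixed. This covers a mini-batch gradient rounded to $\log_2A$ bits. It also covers reading $\log_2A$ adaptively chosen bits from each example in turn. If $\mathcal X$ is finite, resolution $|\mathcal X|$ suffices to read the untagged examples completely.

**Excess Loss (Objective).** Let $F_q=\mathbb E_qf(\cdot\,;X)$ and $\mathcal E_q(z)=F_q(z)-\min F_q$. Fix an instance $p$, and radii $\varepsilon_k$ with $\sqrt k\,\varepsilon_k\to\infty$ and $\varepsilon_k=O(k^{-1/3})$. The local minimax excess loss is
$$
R_k(A)=\inf_{\text{resolution }A}\ \sup_{q\in\mathcal N_k}\mathbb E_q\,\mathcal E_q(\hat z),
\qquad
\mathcal N_k=\{q:\ |dq/dp-1|\le\varepsilon_k\}.
$$

### 2.2 Proposed Training Rule

For uniform replay, we change only the step size and the parameter that is passed to the router.

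> **Algorithm 1.** Set $r=(\sqrt{1+4B}-1)/2$ and $z_1=0$. For $n=1,2,\dots$:
>
> 1. Store $X_n$ and draw the mini-batch.
> 2. Compute $g_n=\frac1B\sum_j\nabla f(z_n;X_{I_{nj}})$.
> 3. Set $z_{n+1}=z_n-\eta_ng_n$, where $\eta_n=n^{-2/3}/(2L)$ and $L$ is the smoothness constant.
> 4. Route with $\bar z_n=\sum_{m\le n}m^rz_m\big/\sum_{m\le n}m^r$.

The average can be maintained with one extra parameter vector. It needs neither the horizon nor the Hessian.

## 3 Performance Analysis

This section states the results. Appendix A contains the proofs.

### 3.1 The Price of Replay

Let $M(\zeta)=\int_0^1u^{\zeta-1/2}\nu(u)\,du$ and $\lambda(v)=B\int_v^1\nu(u)\,du/u$. Define
$$
\Gamma=\exp\left(\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\log\big(1/B+|M(\mathrm i\omega)|^2\big)}{\omega^2+1/4}\,d\omega\right),
\qquad
\Gamma_{\rm id}=\left(\int_0^1\big(1-e^{-\lambda(v)}\big)dv\right)^{-1}.
$$
In the limit, replay acts on $L^2[0,1]$ through the following operator and its adjoint:
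$$
(K\beta)(v)=\int_0^1\beta(uv)\nu(u)\,du,
\qquad
(K^*w)(v)=\int_v^1w(v/u)\nu(u)\frac{du}u .
$$

**Lemma 1.** *We have $\Gamma>\Gamma_{\rm id}$ and*
$$
\Gamma=\min_{\int w=1}\Big\{\|K^*w\|^2+\tfrac1B\|w\|^2\Big\},
\qquad
\frac1\Gamma=\min_\beta\Big\{\|1-\beta\|^2+B\|K\beta\|^2\Big\}.\tag{2}
$$
*For uniform replay, $\Gamma=1+1/r$ and $\Gamma_{\rm id}=1+1/B$, and the first minimum is attained at $w(v)=(r+1)v^r$.*

Each $w$ will give an algorithm, and each $\beta$ will give a lower bound.

### 3.2 Predictor Training

**Assumption 1.** The loss $F:=F_p$ has a unique minimizer $z^\star$ and satisfies the Polyak–Łojasiewicz (PL) inequality $|\nabla F|^2\ge2\mu(F-\min F)$ for some $\mu>0$. Each $f(\cdot\,;x)$ is $L$-smooth and has an $L'$-Lipschitz Hessian. Moreover, $|\nabla f(z;x)-\nabla f(z;x')|\le G$ for all $z,x,x'$.

**Assumption 2.** There is a constant $C_0$ such that, for every $q$ and all real $a_1,\dots,a_n$,
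$$
\Big\|\sup_z\Big|\sum_ia_i\big(\nabla f(z;X_i)-\nabla F_q(z)\big)\Big|\Big\|_4\le C_0\Big(\sum_ia_i^2\Big)^{1/2}.
$$

Assumption 1 adds regularity to the smoothness and PL conditions of [1], and it does not require convexity. Assumption 2 controls the dependence between the iterate and the buffer, and only the upper bounds use it. It follows from Assumption 1 when $\mathcal X$ is finite. Both assumptions hold for logistic heads with weight decay on bounded frozen features, the second by the maximal inequality for VC-subgraph classes.

Put $\psi=\nabla f(z^\star;\cdot)$, $\Sigma=\mathbb E_p\psi\psi^\top$ and $H=\nabla^2F(z^\star)$. The efficient excess loss with direct access to all $k$ examples is $E^\star/k$, where
$$
E^\star=\tfrac12\operatorname{tr}(H^{-1}\Sigma).
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $w$ be continuous and of bounded variation, with $\int_0^1w=1$. Run steps 1–3 of Algorithm 1 with replay density $\nu$, and output $\bar z=\sum_{n\le k}w_nz_n$, where $w_n=w(n/k)/\sum_{m\le k}w(m/k)$. Then, uniformly over $q\in\mathcal N_k$,*
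$$
k\,\mathbb E_q\mathcal E_q(\bar z)\to\Big(\|K^*w\|^2+\tfrac1B\|w\|^2\Big)E^\star .
$$
*If each step instead uses one fresh example and $w\equiv1$, the limit is $E^\star$. Both limits are unchanged by conditionally unbiased rounding of $g_n$ with error at most $\vartheta_k\to0$.*

### 3.3 Optimality

The next lemma is the main step. It bounds the Fisher information of the messages and assumes nothing about the loss.

**Lemma 3.** *Fix $b<\infty$ and $A_k=o(k)$. For every distribution $q$, every function $\ell$ with $\mathbb E_q\ell=0$ and $|\ell|\le b$, and every deterministic learner of resolution $A_k$,*
$$
\mathbb E\Big(\mathbb E\Big[\sum_{i\le k}\ell(X_i)\,\Big|\,Y\Big]\Big)^2\le k\left(\frac{\mathbb E_q\ell^2}{\Gamma}+o(1)\right).
$$
*The $o(1)$ term is uniform over $q$, $\ell$ and the learner.*

An example that is never drawn cannot influence the messages. This gives one control variate for each example. The proof combines these with coefficients $\beta(i/k)$ and shows that the resulting variance is at most the second expression in (2).

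**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $A_k\to\infty$ and $A_k/k\to0$, then $kR_k(A_k)\to\Gamma E^\star$.*

*(b) If $A_k/k\to\infty$, then $kR_k(A_k)\to\Gamma_{\rm id}E^\star$.*

*The lower bound in (a) also holds for bounded $A_k$. The lower bound in (b) also holds for learners that see all drawn examples and their indices exactly.*

For uniform replay, part (a) reads
$$
R_k(A_k)=\left(1+\frac{2}{\sqrt{1+4B}-1}\right)\frac{\operatorname{tr}(H^{-1}\Sigma)}{2k}+o\!\left(\frac1k\right),
$$
and Algorithm 1 attains this value. The factor does not depend on the loss, the dimension or the data distribution. At $B=1$ it is the square of the golden ratio.

### 3.4 Consequences for SLA Tracking

SLARouter explores at request $t$ with probability $\min\{1,ct^{-1/4}\}$. Each request is rated independently with probability $\phi$. The router's virtual queue is credited with $u_t$, which is the true outcome $s_t$ if the request is rated and the prediction $\hat s_t$ otherwise.

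**Corollary 1.** *Consider uniform replay over $T$ requests, with a resolution that tends to infinity and is $o(T^{3/4})$.*

*(a) Under Assumptions 1 and 2, the local minimax excess loss at radius $T^{-1/4}$ is*
$$
\frac{3(1+1/r)E^\star+o(1)}{4c\phi\,T^{3/4}} .
$$

*(b) Suppose every response is satisfactory independently with probability $\theta$. Suppose the predictor reports one number $\hat s_t$, computed from its earlier messages, for all models. Then, for every learner and every $\theta_0\in(0,1)$,*
$$
\sup_{|\theta-\theta_0|\le T^{-1/4}}\mathbb E\Big(\frac1T\sum_{t\le T}(u_t-s_t)\Big)^2\ge\frac{3(1+1/r)(1-\phi)^2\,\theta_0(1-\theta_0)-o(1)}{4c\phi\,T^{3/4}} .
$$

So for $\phi<1$, the recorded and true satisfaction rates differ by at least order $T^{-3/8}$ in root mean square, even on this simple instance. This complements Corollary 1 of [1], which bounds the signed mean violation up to an error floor.

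## 4 Practical Considerations

**Batch Size and Averaging.** At the value $B=16$ used in [1], we have $r\approx3.53$ and $\Gamma\approx1.283$. Matching an efficient estimator therefore takes 28% more ratings, or 39% more requests. The factor $1+1/16$ is reached only at $B=272$. Plain averaging is much worse: $w\equiv1$ gives $K^*w=-\log v$, so its factor is $2+1/B$.

**Favoring Recent Ratings.** For $\nu(u)=\gamma u^{\gamma-1}$ with $\gamma\ge1$,
$$
\Gamma=\frac{\Big(\frac12+\sqrt{(\gamma-\frac12)^2+B\gamma^2}\Big)^2}{B\gamma^2}.\tag{3}
$$
For large $B$ this is $1+1/(\gamma\sqrt B)+O(1/B)$. As $\gamma\to\infty$ it tends to $1+1/B$.

**Favoring Old Ratings.** Suppose each draw comes, with equal probability, from the whole buffer or from its oldest quarter. Then
$$
\Gamma\ge25/16\quad\text{for every }B,\tag{4}
$$
although $\Gamma_{\rm id}\le1+2/B$. For large $B$, almost every example is replayed many times, yet a learner of resolution $o(k)$ still loses at least 36% of the information.

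**Avoiding the Price.** The lower bounds apply when data reach the learner only through replay. Recognizing repeats lowers the factor to $\Gamma_{\rm id}$. Passing each new rating to the learner separately lowers it to one.

## 5 Conclusion

Uniform replay from a growing buffer leaves a learner of resolution $o(k)$ exactly the fraction $r/(r+1)$ of the information in the ratings, where $r(r+1)=B$. A weighted average of SGD iterates recovers all of that fraction. This fixes how far the predictor guarantee of [1] can be improved without changing how the data are accessed.

The results are asymptotic. They assume a fixed dimension, a unique minimizer and draws with replacement. We leave open the critical regime $A_k=\Theta(k)$, and replay probabilities that depend on the observed losses.

## Appendix A: Proofs

Constants $C$ may change from line to line. They never depend on $k$, $n$, $q$ or the learner.

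### A.1 Proof of Lemma 1 and of (3) and (4)

**First minimum.** We use two classical facts about the Hardy space $\mathbb H^2$ of the right half-plane [11]. We give it the squared norm $\frac1{2\pi}\int|W(\mathrm i\omega)|^2d\omega$.

- The Laplace transform is an isometry from $L^2[0,\infty)$ onto $\mathbb H^2$.
- Let $S$ be a function on $\mathbb R$ that lies between two positive constants. Then there is an analytic $\Phi$ on the half-plane, with $\Phi$ and $1/\Phi$ bounded, such that $|\Phi(\mathrm i\omega)|^2=S(\omega)$ almost everywhere. For any such $\Phi$, the function $\log|\Phi|^2$ is the Poisson integral of $\log S$.

Substituting $v=e^{-x}$ in the first fact shows that
$$
w\mapsto W(\zeta)=\int_0^1v^{\zeta-1/2}w(v)\,dv
$$
is an isometry from $L^2[0,1]$ onto $\mathbb H^2$. Since $W(1/2)=\int w$, every $W\in\mathbb H^2$ satisfies
$$
|W(1/2)|\le\|W\|_{\mathbb H^2},\tag{5}
$$
with equality when $w$ is constant.

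By Fubini's theorem, the transform of $K^*w$ is $MW$. The function $M$ is bounded by $2\sup\nu$. Taking $S=1/B+|M(\mathrm i\omega)|^2$ gives
$$
\|K^*w\|^2+\|w\|^2/B=\|\Phi W\|_{\mathbb H^2}^2 .
$$
Multiplication by $\Phi$ is a bijection of $\mathbb H^2$. By (5), the minimum subject to $W(1/2)=1$ is therefore $|\Phi(1/2)|^2$, which equals $\Gamma$ by the Poisson formula. Taking real parts shows that a real $w$ attains it.

**Second minimum.** Let $\mathsf T=KK^*+B^{-1}\mathrm{Id}$. The first minimum equals $1/\langle1,\mathsf T^{-1}1\rangle$. Since $K1=1$, the second objective is $\|1-\beta\|^2+B\|1-K(1-\beta)\|^2$. It is minimized at $1-\beta=K^*\mathsf T^{-1}1$, where its value is $\langle1,\mathsf T^{-1}1\rangle=1/\Gamma$.

**Comparison.** Jensen's inequality gives $B\|K\beta\|^2\le B\int K(\beta^2)=\int\lambda\beta^2$. Choosing $\beta=1/(1+\lambda)$ yields
$$
\frac1\Gamma\le\int\frac{\lambda}{1+\lambda}<\int(1-e^{-\lambda})=\frac1{\Gamma_{\rm id}} .
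$$

**Examples.** For $\nu=\gamma u^{\gamma-1}$ we have $M(\zeta)=\gamma/(\zeta+\gamma-\frac12)$, so we may take
$$
\Phi(\zeta)=\frac{\zeta+\sqrt{(\gamma-\frac12)^2+B\gamma^2}}{\sqrt B\,(\zeta+\gamma-\frac12)} .
$$
This gives (3). At $\gamma=1$ it gives $\Gamma=(r+1)^2/B=1+1/r$. In that case $e^{-\lambda(v)}=v^B$, so $\Gamma_{\rm id}=1+1/B$. For $w=(r+1)v^r$ we have $K^*w=(1+1/r)(1-v^r)$, and the first objective in (2) equals
$$
\frac{2(r+1)}{2r+1}+\frac{r+1}{r(2r+1)}=1+\frac1r .
$$

For (4), the density is $\nu=\frac12+2\cdot\mathbf 1_{[0,1/4]}$, so $M(\zeta)=(\frac12+4^{-\zeta})/(\zeta+\frac12)$. On the imaginary axis, $M$ has the same modulus as the bounded analytic function $\Phi_0(\zeta)=(1+\frac12 4^{-\zeta})/(\zeta+\frac12)$. If $\int w=1$, then (5) gives
$$
\|K^*w\|^2=\|\Phi_0W\|^2_{\mathbb H^2}\ge\Phi_0(1/2)^2=25/16 .
$$
Finally, $\nu\ge1/2$ implies $e^{-\lambda(v)}\le v^{B/2}$, so $\Gamma_{\rm id}\le1+2/B$. ∎

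### A.2 Local Form of the Excess Loss

The PL inequality implies quadratic growth [12]:
$$
F(z)-\min F\ge\tfrac\mu2|z-z^\star|^2 .
$$
Hence $H\succeq\mu\,\mathrm{Id}$ and $|z-z^\star|\le|\nabla F(z)|/\mu$.

Let $q\in\mathcal N_k$. Then $|\nabla F_q-\nabla F|\le G\varepsilon_k$ and $|\nabla^2F_q-\nabla^2F|\le L\varepsilon_k$ everywhere. So $F_q$ is coercive, and any minimizer $z_q$ satisfies $|z_q-z^\star|\le G\varepsilon_k/\mu$. Write $|e|_H^2=e^\top He$. Expanding $\nabla F_q(z_q)=0$ around $z^\star$, and $F_q$ around $z_q$, gives
$$
z_q=z^\star-H^{-1}\mathbb E_q\psi+O(\varepsilon_k^2),\tag{6}
$$
$$
\Big|\mathcal E_q(z)-\tfrac12|z-z_q|_H^2\Big|\le C|z-z_q|^2\big(\varepsilon_k+|z-z_q|\big).\tag{7}
$$
Note that $\varepsilon_k^2=o(k^{-1/2})$.

### A.3 Proof of Lemma 2

For replay, let $\pi_n=\sum_iP_{ni}\delta_{X_i}$. Let $\mathcal F_n$ be generated by all examples and by the draws and rounding before step $n$. For fresh examples, let $\pi_n=q$ and let $\mathcal F_n$ be the history before step $n$. In both cases
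$$
g_n=\nabla F_{\pi_n}(z_n)+\xi_n,\qquad\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad|\xi_n|\le C .
$$
Put $\Delta_n=\sup_z|\nabla F_{\pi_n}(z)-\nabla F(z)|$, which is at most $G$. Since $\sum_iP_{ni}^2\le C/n$, Assumption 2 gives $\|\Delta_n\|_4\le Cn^{-1/2}+G\varepsilon_k\le Cn^{-1/3}$ for $n\le k$.

**Moments of the iterates.** Let $D_n=F(z_n)-\min F$ and $e_n=z_n-z^\star$. At $z_n$ we have
$$
\langle\nabla F,\nabla F_{\pi_n}\rangle\ge\tfrac34|\nabla F|^2-\Delta_n^2,
\qquad
|g_n|^2\le2|\nabla F|^2+C .
$$
Smoothness, $L\eta_n\le1/2$ and the PL inequality then give
$$
0\le D_{n+1}\le(1-\mu\eta_n/2)D_n+\eta_n\Delta_n^2+C\eta_n^2-\eta_n\langle\nabla F(z_n),\xi_n\rangle.\tag{8}
$$
The last term is conditionally centered, and $|\nabla F(z_n)|^2\le2LD_n$. Squaring and taking expectations, with $d_n=\|D_n\|_2$, we get
$$
d_{n+1}^2\le\big((1-\mu\eta_n/2)d_n+C\eta_n^2\big)^2+C\eta_n^2d_n\le(1-\mu\eta_n/4)d_n^2+C\eta_n^3 .
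$$
Since $\eta_{n+1}^2/\eta_n^2=1-o(\eta_n)$, induction gives $d_n\le C\eta_n$. By quadratic growth,
$$
\|e_n\|_4\le Cn^{-1/3}.\tag{9}
$$

Using only $\Delta_n\le G$ in (8) gives $\mathbb ED_n\le C$ for all $n$. So every convex combination of the iterates has bounded expected excess loss. We use this later on rare events.

**Linearization.** Let $\bar\psi_n$ be the mean of $\psi$ over batch $n$, and let $\rho_n=g_n-\bar\psi_n-He_n$. Then
$$
\big|\mathbb E[\rho_n\mid\mathcal F_n]\big|\le|\nabla^2F_{\pi_n}(z^\star)-H|\,|e_n|+L'|e_n|^2 .
$$
The Hessian difference has fourth-moment norm at most $Cn^{-1/2}+L\varepsilon_k$, because its random part is a weighted sum of bounded independent terms. By (9), the right side has second-moment norm at most $Cn^{-2/3}$.

The terms $\rho_n-\mathbb E[\rho_n\mid\mathcal F_n]$ are martingale differences with second-moment norm at most $Cn^{-1/3}+\vartheta_k$. Since $|w_n|\le C/k$, we conclude that $\|\sum w_n\rho_n\|_2=o(k^{-1/2})$.

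Next, $\sum w_ng_n=\sum(w_n/\eta_n)(e_n-e_{n+1})$. Summation by parts, with (9) and $\sum|w_n-w_{n-1}|\le C/k$, bounds its second-moment norm by $Ck^{-2/3}$. Now average the identity $He_n=g_n-\bar\psi_n-\rho_n$ and use (6):
$$
\Big\|\bar z-z_q+H^{-1}\sum_nw_n(\bar\psi_n-\mathbb E_q\psi)\Big\|_2=o(k^{-1/2}).\tag{10}
$$

**Variance.** Let $\Sigma_q=\operatorname{Cov}_q\psi$, which tends to $\Sigma$. The covariance of $\psi$ at two draws is $\Sigma_q$ times the probability that they have the same index. Hence
$$
\operatorname{Cov}\Big(\sum_nw_n\bar\psi_n\Big)=\Big[\sum_i\Big(\sum_nw_nP_{ni}\Big)^2+\frac1B\sum_nw_n^2\Big(1-\sum_iP_{ni}^2\Big)\Big]\Sigma_q .
$$
For $v\in(0,1)$ and $i=\lceil vk\rceil$, bounded convergence gives
$$
k\sum_nw_nP_{ni}\to\int_v^1w(v')\,\nu(v/v')\,\frac{dv'}{v'}=(K^*w)(v).\tag{11}
$$
The left side is bounded in absolute value by $C(1+\log(1/v))$, which is square integrable. So $k$ times the bracket tends to $\|K^*w\|^2+\|w\|^2/B$. For fresh examples and $w\equiv1$, the covariance is $\Sigma_q/k$.

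Finally, (9) and (10) give
$$
\mathbb E|\bar z-z_q|^3\le\|\bar z-z_q\|_2\,\|\bar z-z_q\|_4^2=O(k^{-7/6}).
$$
The lemma now follows from (7) and (10). ∎

### A.4 Proof of Lemma 3

Write $A=A_k$, $X=(X_1,\dots,X_k)$ and $\mathcal G_n=\sigma(X,Y_1,\dots,Y_n)$, where the examples include their tags. Let $\mathcal B_n$ be the set of indices drawn at step $n$.

Fix $\tau>0$ and a continuous function $\beta$ that vanishes on $[0,\tau]$, and put $\beta_i=\beta(i/k)$. Constants may depend on $b$, $B$, $\nu$, $\tau$ and $\beta$. An index $i>\tau k$ can be drawn only at steps $n>\tau k$. At those steps, $\max_lP_{nl}\le C/k$.

**Removing one example.** For $i>\tau k$ and large $k$, define
$$
a_{ni}=\Pr\{i\in\mathcal B_n\},\qquad
\hat a_{ni}=\Pr\{i\in\mathcal B_n\mid\mathcal G_n\},\qquad
\Lambda_{ni}=\prod_{m\le n}\frac{1-\hat a_{mi}}{1-a_{mi}} .
$$
The draws at step $n$ are independent of $\mathcal G_{n-1}$, so $\mathbb E[\hat a_{ni}\mid\mathcal G_{n-1}]=a_{ni}$. Thus $\Lambda_{ni}$ is a martingale in $n$ with $\Lambda_{0i}=1$. It satisfies $0\le\Lambda_{ni}\le(1-C/k)^{-k}\le C$.

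Given $X$, the probability of a message sequence is a product with one factor per step. Conditioning on the event that $i$ is never drawn keeps the steps independent. By Bayes' rule, it multiplies the $m$-th factor by $(1-\hat a_{mi})/(1-a_{mi})$. So $\Lambda_{ni}$ is the density, on $\mathcal G_n$, of the law conditioned on that event. In particular:

> $(\ast)$ After reweighting by $\Lambda_{ni}$, the example $X_i$ keeps its law and is independent of the other examples and $Y_1,\dots,Y_n$ jointly.

Define the martingale
$$
Z_n=\sum_{i\le k}\ell(X_i)-\sum_{i>\tau k}\beta_i\,\ell(X_i)\Lambda_{ni}.
$$
By $(\ast)$ and $\mathbb E_q\ell=0$, we have $\mathbb E[\ell(X_i)\Lambda_{ki}\mid Y]=0$. Therefore $\mathbb E[\sum_i\ell(X_i)\mid Y]=\mathbb E[Z_k\mid Y]$, and the quantity to be bounded is at most
$$
\mathbb EZ_k^2=\mathbb E_q\ell^2\sum_i(1-\beta_i)^2+\sum_{n>\tau k}\mathbb E(Z_n-Z_{n-1})^2.\tag{12}
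$$

**The messages barely depend on a typical example.** Fix $n>\tau k$ and a slot $j$. Let $\mathcal H$ be generated by $\mathcal G_{n-1}$ and the indices in the other slots of step $n$. Given $\mathcal H$, the message is $Y_n=\chi(X_{I_{nj}})$ for a function $\chi$ with at most $A$ values. Let
$$
\pi(y)=\sum_lP_{nl}\mathbf 1\{\chi(X_l)=y\}.
$$
Then $\Pr\{I_{nj}=i\mid\mathcal H,Y_n\}=P_{ni}\mathbf 1\{\chi(X_i)=Y_n\}/\pi(Y_n)$. With the convention $0/0=0$,
$$
\sum_i\mathbb E\big[\Pr\{I_{nj}=i\mid\mathcal H,Y_n\}^2\,\big|\,\mathcal H\big]=\sum_i\frac{P_{ni}^2}{\pi(\chi(X_i))}\le A\max_iP_{ni}\le\frac{CA}k .
$$
Since $\mathcal G_n\subseteq\sigma(\mathcal H,Y_n)$, Jensen's inequality and a union bound over slots give $\sum_i\mathbb E\hat a_{ni}^2\le CA/k$.

The martingale increments satisfy $|\Lambda_{ni}-\Lambda_{n-1,i}|\le C|\hat a_{ni}-a_{ni}|$. Summing their variances over steps gives
$$
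\sum_{i>\tau k}\mathbb E(\Lambda_{ni}-1)^2\le CA\qquad\text{for all }n\le k.\tag{13}
$$
The definition of $\Lambda_{ni}$, property $(\ast)$ and the bound (13) also apply with any fixed $\tau'\in(0,\tau)$ in place of $\tau$. The constant then becomes some $C_{\tau'}$.

**The message barely reveals the age of an example.** Keep $n$, $j$ and $\mathcal H$ as above. Put $\bar\beta_n=\sum_iP_{ni}\beta_i$ and $\tilde\ell_i=(\beta_i-\bar\beta_n)\ell(X_i)$. We claim that
$$
\mathbb E\big(\mathbb E[\tilde\ell_{I_{nj}}\mid\mathcal H,Y_n]\big)^2=o(1)\tag{14}
$$
uniformly in $n>\tau k$.

Let $Q(y)=\sum_lP_{nl}\tilde\ell_l\mathbf 1\{\chi(X_l)=y\}$, so that $|Q|\le C\pi$. The left side of (14) equals $\mathbb E\sum_yQ(y)^2/\pi(y)$. Set $\kappa=(Ak)^{-1/2}$ and define the random function
$$
U(x)=\ell(x)\,\frac{Q(\chi(x))}{\pi(\chi(x))+\kappa},
$$
which is bounded by $C$. Since $Q^2/\pi\le Q^2/(\pi+\kappa)+C\kappa$,
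$$
\sum_y\frac{Q(y)^2}{\pi(y)}\le CA\kappa+\sum_iP_{ni}(\beta_i-\bar\beta_n)\,U(X_i).\tag{15}
$$

Fix $\tau'\in(0,\tau)$ and $i>\tau'k$. If $i$ occupies one of the other slots, set $U^{(i)}=0$. This event has probability at most $C/k$. Otherwise, define $U^{(i)}$ like $U$, but with the term $l=i$ deleted from $Q$ and $\pi$. In that case $\sup_x|U(x)-U^{(i)}(x)|\le C/(k\kappa)$.

The function $U^{(i)}$ is bounded by $C$. It is determined by the examples other than $X_i$, the earlier messages and the indices in the other slots. Those indices are independent of $\mathcal G_{n-1}$. So for an independent tagged example $X'$, property $(\ast)$ gives
$$
\mathbb E\big[\Lambda_{n-1,i}\big(U^{(i)}(X_i)-U^{(i)}(X')\big)\big]=0 .
$$
It follows that
$$
|\mathbb EU(X_i)-\mathbb EU(X')|\le C\,\mathbb E|\Lambda_{n-1,i}-1|+\frac C{k\kappa}.
$$

Now take expectations in (15). Since $\sum_iP_{ni}(\beta_i-\bar\beta_n)=0$, we may subtract $\mathbb EU(X')$ from every $\mathbb EU(X_i)$. The indices $i\le\tau'k$ contribute at most $C\tau'$, where $C$ does not depend on $\tau'$. For the other indices, apply the last display, the Cauchy–Schwarz inequality and (13) with $\tau'$. Since $A\kappa=1/(k\kappa)=\sqrt{A/k}$, the left side of (14) is at most
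$$
C\tau'+C_{\tau'}\sqrt{A/k}.
$$
Letting $k\to\infty$ and then $\tau'\to0$ proves (14).

**Bounding the increments.** Put $b_{ni}=\beta_i\ell(X_i)\Lambda_{n-1,i}/(1-a_{ni})$ for $i>\tau k$, and $b_{ni}=0$ otherwise. These variables are bounded and $\mathcal G_{n-1}$-measurable, and
$$
Z_n-Z_{n-1}=\sum_{i>\tau k}b_{ni}(\hat a_{ni}-a_{ni}).
$$
This equals $\mathbb E[\sum_{i\in\mathcal B_n}b_{ni}\mid\mathcal G_n]$ minus its conditional mean given $\mathcal G_{n-1}$. Hence
$$
\|Z_n-Z_{n-1}\|_2\le\Big\|\mathbb E\Big[\sum_{i\in\mathcal B_n}b_{ni}\,\Big|\,\mathcal G_n\Big]\Big\|_2 .
$$
We make three replacements inside the conditional expectation. Each changes the norm by $o(1)$.

1. Replace the sum over $\mathcal B_n$ by $\sum_jb_{n,I_{nj}}$. The two differ only if an index repeats within the batch, which has probability at most $C/k$.
2. Replace $b_{ni}$ by $\beta_i\ell(X_i)$. By (13), the mean squared error in each slot is $\sum_iP_{ni}\,\mathbb E(b_{ni}-\beta_i\ell(X_i))^2\le CA/k$.
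3. Replace $\beta_i$ by $\bar\beta_n$. The error is $o(1)$ by (14) and Jensen's inequality.

What remains is $\bar\beta_n\sum_j\ell(X_{I_{nj}})$, whose second moment is $B\bar\beta_n^2\,\mathbb E_q\ell^2+O(1/k)$. Uniform continuity of $\beta$ gives $\bar\beta_n=(K\beta)(n/k)+o(1)$. Substituting into (12),
$$
\frac1k\mathbb EZ_k^2\le\big(\|1-\beta\|^2+B\|K\beta\|^2\big)\mathbb E_q\ell^2+o(1).
$$
Continuous functions that vanish near zero are dense in $L^2[0,1]$, and $K$ is bounded. Taking the infimum over $\beta$ and applying (2) completes the proof. ∎

### A.5 Proof of Theorem 1

**Lower bounds.** We use the van Trees inequality [13]. Let a parameter $h$ have a smooth prior density on a cube, vanishing on the boundary, with Fisher information matrix $\mathcal I_0$. Let the observations have a positive likelihood that is smooth in $h$, with Fisher information matrix $\mathcal I(h)$. Then every estimator $\hat h$ satisfies
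$$
\mathbb E(\hat h-h)(\hat h-h)^\top\succeq\big(\mathbb E\,\mathcal I(h)+\mathcal I_0\big)^{-1}.
$$

Assume $m=\operatorname{rank}\Sigma\ge1$, since otherwise the lower bounds are trivial. Write $\psi=J\varphi$ almost surely under $p$, where $\varphi:\mathcal X\to\mathbb R^m$ is bounded, $\mathbb E_p\varphi=0$, $\mathbb E_p\varphi\varphi^\top=\mathrm{Id}$ and $JJ^\top=\Sigma$. Let
$$
q_h=(1+\langle h,\varphi\rangle)\,p,\qquad h\in[-c_0\varepsilon_k,c_0\varepsilon_k]^m,
$$
with $c_0$ small enough that $q_h\in\mathcal N_k$. Then $\mathbb E_{q_h}\psi=Jh$.

Give the coordinates of $h$ independent priors with density proportional to $\cos^2(\pi h_l/(2c_0\varepsilon_k))$. Then $\mathcal I_0=O(\varepsilon_k^{-2})=o(k)$. We bound the Bayes risk, so we may fix the learner's seed.

The likelihood of $Y$ relative to $h=0$ is a positive polynomial in $h$. Its score in a unit direction $e$ is
$$
\mathbb E_{q_h}\Big[\sum_i\ell(X_i)\,\Big|\,Y\Big],\qquad
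\ell=\frac{\langle e,\varphi\rangle}{1+\langle h,\varphi\rangle}.
$$
Under $q_h$, the function $\ell$ is bounded and has mean zero and variance $1+o(1)$. If $A_k=o(k)$, Lemma 3 therefore gives $\mathcal I(h)\preceq k(1/\Gamma+o(1))\,\mathrm{Id}$.

Among all estimators $\hat z$, the Bayes risk $\mathbb E|\hat z-z^\star+H^{-1}Jh|_H^2$ is minimized by $z^\star-H^{-1}J\hat h$, where $\hat h$ is the posterior mean. By van Trees, this risk is at least $(\Gamma-o(1))\operatorname{tr}(H^{-1}\Sigma)/k$. By (6) and the triangle inequality, every $\hat z$ then satisfies
$$
\mathbb E|\hat z-z_{q_h}|_H^2\ge\frac{2\Gamma E^\star-o(1)}k.\tag{16}
$$

It remains to pass to the excess loss. If $|\hat z-z^\star|>\sqrt{\varepsilon_k}$ and $k$ is large, then for all $q\in\mathcal N_k$,
$$
F_q(\hat z)-F_q(z^\star)\ge\tfrac\mu2|\hat z-z^\star|^2-G\varepsilon_k|\hat z-z^\star|\ge0 .
$$
So replacing such outputs by $z^\star$ does not increase the loss. After this replacement, (7) gives $\mathcal E_q(\hat z)\ge(\frac12-o(1))|\hat z-z_q|_H^2$. Together with (16), this proves the lower bound in (a).

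For (b), reveal all indices and all drawn examples. The score is then the sum of $\ell(X_i)$ over the distinct drawn indices. Let $N_0$ be their number. By (11) with $w\equiv1$, index $\lceil vk\rceil$ is never drawn with probability $\prod_n(1-P_{n,\lceil vk\rceil})^B\to e^{-\lambda(v)}$. Hence $\mathbb EN_0/k\to1/\Gamma_{\rm id}$, and $\mathcal I(h)\preceq k(1/\Gamma_{\rm id}+o(1))\,\mathrm{Id}$. The rest of the argument is unchanged.

**Upper bound in (a).** Fix $x_0\in\mathcal X$. The vector $g_n-\nabla f(z_n;x_0)$ lies in $[-G,G]^d$. Use the seed to round it without bias to a regular grid with $\lfloor A_k^{1/d}\rfloor$ points per axis. This message has resolution $A_k$, and its error tends to zero. Apply Lemma 2 with smooth functions $w$ that approach the minimizer in (2). For uniform replay, the minimizer itself is admissible and gives Algorithm 1.

**Upper bound in (b).** Divide $[0,1]$ into $m_k=\lfloor\sqrt{kA_k}\rfloor$ equal bins. Both $m_k/k$ and $A_k/m_k$ tend to infinity.

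Process the draws one at a time. From each draw, read the bin of its tag and its gradient at the current iterate, rounded as above to at most $A_k/m_k$ values. Take an SGD step only if the bin has not appeared before. With the other slots fixed, the whole message is determined by what is read from the remaining slot. So this learner has resolution $A_k$.

The retained draws have distinct indices, and which draws are retained depends only on indices and tags. Conditionally on these, the learner runs SGD on $N\le k$ fresh examples.

The expected number of pairs of examples that share a bin is at most $k^2/m_k=o(k)$. So $\mathbb EN=\mathbb EN_0-o(k)$. Changing one drawn index or one tag changes $N$ by at most one. By the bounded differences inequality, $N/k$ is within any fixed distance of $1/\Gamma_{\rm id}$ except with probability $e^{-\Omega(k)}$.

Output the plain average of the iterates. On the typical event, Lemma 2 gives conditional excess loss $(E^\star+o(1))/N$. On its complement, the conditional excess loss is bounded, as noted after (9). The total is $(\Gamma_{\rm id}E^\star+o(1))/k$. ∎

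### A.6 Proof of Corollary 1

Condition on the exploration and feedback indicators, which are independent of the examples. The number $k$ of stored ratings is a sum of independent Bernoulli variables with mean $(\frac43c\phi+o(1))T^{3/4}$. By the Chernoff bound, $k$ is within a factor $1\pm T^{-1/8}$ of its mean except with probability $e^{-\Omega(\sqrt T)}$. On this event, $T^{-1/4}=\Theta(k^{-1/3})$ and the resolution is $o(k)$.

**Part (a).** The lower bound in A.5 holds for a prior that depends only on the radius, so we can average it over the indicators. For the upper bound, run Algorithm 1 with rounded gradients. Lemma 2 applies on the typical event, and the conditional excess loss is bounded on its complement.

**Part (b).** Assume $\phi<1$, since otherwise the claim is trivial. Let $\mathcal U$ be the set of unrated requests, and let $\hat\theta$ be the mean of $\hat s_t$ over $\mathcal U$. Given the indicators, $\hat\theta$ is a function of the seed and the messages. The outcomes $s_t$ with $t\in\mathcal U$ have mean $\theta$ and are independent of $\hat\theta$. So the conditional mean square in the statement is at least
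$$
(|\mathcal U|/T)^2\,\mathbb E(\hat\theta-\theta)^2 .
$$

Apply Lemma 3 to the Bernoulli score $\ell=(s-\theta)/(\theta(1-\theta))$. Then apply van Trees with the squared-cosine prior on $[\theta_0-T^{-1/4},\theta_0+T^{-1/4}]$. On the typical event, the Bayes risk of $\hat\theta$ is at least
$$
\frac{(1+1/r)\,\theta_0(1-\theta_0)-o(1)}{k}.
$$
Since $|\mathcal U|/T\to1-\phi$ in probability, averaging over the indicators proves the claim. ∎
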